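\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\crefname{observation}{Observation}{Observations}

\newcommand{\prb}[1]{\textnormal{\scshape #1}}
\newcommand{\DS}{\prb{$k$-Diverse Solutions}}
\newcommand{\WDS}{\prb{Weighted $k$-Diverse Solutions}}
\newcommand{\PD}{\prb{$h$-Prescribed Distances}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\cB}{\mathcal{B}}

\title{Computing diverse solutions for constraint satisfaction:\\ a dichotomy for the minimum weighted Hamming distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

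\begin{document}

\maketitle

\begin{abstract}
A standard way to ask for \emph{diverse} solutions is to require $k$ solutions whose pairwise Hamming distances are all at least $d$.
We prove a dichotomy for this problem for finite constraint languages over every finite domain, provided that the variables carry weights given in unary or the language expresses equality.
If the language has a majority polymorphism and a conservative Mal'tsev polymorphism, then the problem is solvable in polynomial time for every fixed $k$.
Otherwise, it is NP-complete for every fixed $k$ above a threshold that depends only on the domain size.
This is the same boundary as for global cardinality constraints.
On the Boolean domain, neither weights nor equality is needed: for every fixed $k \ge 3$, the problem is in P for width-$2$ affine languages and NP-complete for all others.
In particular, it is NP-complete for double Horn formulas, the case proposed by Gima et al.
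\end{abstract}

\section{Introduction}
A list of solutions offers a real choice only if no two of its members are nearly the same.
For this reason, the \emph{minimum} pairwise Hamming distance has been a basic measure of diversity in constraint satisfaction since the work of Hebrard et al.~\cite{HHOW05}.
Algorithms for diverse solutions are known for instances of restricted structure~\cite{Baste22,MPS25}, in oracle models~\cite{Ashok26}, and in the exponential-time and local lemma regimes~\cite{Austrin24,GS26}.

Less is known about which \emph{types of constraints} admit efficient algorithms.
Crescenzi and Rossi~\cite{CR02} studied the approximability of the largest distance between two satisfying assignments of a Boolean formula.
Gima et al.~\cite{Gima24} and Misra, Mittal, and Rai~\cite{MMR24} studied the parameterized complexity of the same problem on the tractable classes of Schaefer.
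For more than two solutions, Gima et al.\ showed that the \emph{sum} of pairwise distances can be maximized in polynomial time for double Horn formulas, that is, conjunctions of implications and unit clauses.
They pointed out that the resulting optimum only repeats two assignments, and they proposed the minimum distance as a better objective.

In this paper, we address that objective for arbitrary constraint languages over finite domains.
For a fixed finite set $\Gamma$ of relations and a fixed integer $k$, the problem is as follows.
\begin{tcolorbox}
\begin{description}\setlength{\itemsep}{0pt}
  \item[Problem.] $\WDS(\Gamma)$
  \item[Input.] A $\Gamma$-formula $\varphi$ over variable set $X$, positive integer weights $w(x)$ for $x \in X$ given in unary, and a positive integer $d$.
  \item[Task.] Decide if $\varphi$ has solutions $\alpha_1, \dots, \alpha_k$ with $\dist_w(\alpha_i, \alpha_j) \ge d$ for all $i \ne j$.
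\end{description}
\end{tcolorbox}
Here, $\dist_w(\alpha, \beta)$ is the total weight of the variables on which $\alpha$ and $\beta$ differ.
We write $\DS(\Gamma)$ for the case of unit weights.
The two problems are equivalent if $\Gamma$ expresses equality (\Cref{lem:pp}), as do $2$CNF, Horn, dual Horn, double Horn, and XOR formulas.

The answer turns out to be governed by a problem about a \emph{single} solution.
In $\prb{CCSP}(\Gamma)$, we are given a $\Gamma$-formula and a number $\pi(a)$ for each value $a$, and we ask for a solution in which exactly $\pi(a)$ variables take the value $a$, for every $a$.
A language is \emph{non-crossing decomposable} if it has a majority polymorphism and a conservative Mal'tsev polymorphism (see \Cref{sec:preli}).
Examples are the languages consisting of unary relations and constraints $y = \sigma(x)$ for permutations $\sigma$.
Extending the Boolean result of \cite{CSS10}, Bulatov and Marx proved the following.

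\begin{theorem}[{\cite[Theorem 1.2]{BM10}}]\label{thm:BM}
$\prb{CCSP}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is non-crossing decomposable, and it is NP-complete otherwise.
\end{theorem}

Our main result states that diversity has the same boundary.

\begin{theorem}\label{thm:main}
For every $q \ge 2$, there is an integer $k_0(q)$ such that the following holds for every finite language $\Gamma$ over a domain of size $q$.
\begin{itemize}\setlength{\itemsep}{0pt}
  \item If $\Gamma$ is non-crossing decomposable, then $\WDS(\Gamma)$ is solvable in polynomial time for every fixed $k$.
  \item Otherwise, $\WDS(\Gamma)$ is NP-complete for every fixed $k \ge k_0(q)$.
  If $\Gamma$ expresses equality, then so is $\DS(\Gamma)$.
\end{itemize}
\end{theorem}

The theorem does not assume that $\Gamma$ contains constants or is a core.
On the Boolean domain, we obtain the best possible threshold with no assumption on weights or equality.
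A Boolean language is non-crossing decomposable if and only if it is \emph{width-$2$ affine}, that is, each of its relations is a conjunction of unit clauses, equalities, and disequalities~\cite{BM10}.

\begin{theorem}\label{thm:boolean}
Let $\Gamma$ be a finite Boolean language and let $k \ge 3$ be fixed.
Then $\DS(\Gamma)$ is solvable in polynomial time if $\Gamma$ is width-$2$ affine, and it is NP-complete otherwise.
\end{theorem}

Thus the problem for double Horn formulas, which is easy for $k = 2$~\cite{Gima24}, is NP-complete for every $k \ge 3$.
\Cref{tab:results} lists the results.

\begin{table}[t]
\centering
\caption{The complexity of finding $k$ solutions at pairwise distance at least $d$ over a domain of size $q$. The last row assumes weights or equality.}
\label{tab:results}
\smallskip
{\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|}\hline
 & Non-crossing decomposable & All other languages \\\hline
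$q = 2$ & P for fixed $k$ (Thm.~\ref{thm:algo}) & NP-complete for $k \ge 3$ (Thm.~\ref{thm:boolean}) \\\hline
$q \ge 3$ & \begin{tabular}{c} P for fixed $k$ (Thm.~\ref{thm:algo}) \\ W[1]-hard in $k$ (Cor.~\ref{cor:W1}) \end{tabular} & NP-complete for $k \ge k_0(q)$ (Thm.~\ref{thm:main}) \\\hline
\end{tabular}}
\end{table}

The main work is the hardness proof, which faces two obstacles.
First, Hamming distances do not see the names of values, whereas cardinality constraints do.
In \Cref{sec:prescribed}, we allow a separate lower bound for each pair of solutions and use all but one of the solutions as references, one for each tuple of a suitable relation.
The bounds determine the references up to a renaming of the values of each variable.
Since the references exhaust the relation, these renamings preserve every constraint and do no harm.
Second, our problem has only one bound $d$.
In \Cref{sec:uniform}, we construct a weighted code that meets the Plotkin bound and is unique up to symmetry.
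Small changes to its weights then simulate arbitrary lower bounds.
\Cref{sec:boolean} treats the Boolean domain, and \Cref{sec:algo} gives the algorithm.

\paragraph{Closest work.}
We use \Cref{thm:BM} as a black box.
Our algorithm combines the decomposition of Bulatov and Marx~\cite{BM10} with tables of pairwise distances, as used in \cite{MPS25}; its Boolean case with $k = 2$ appears in \cite{MMR24}.
De Berg, L\'opez Mart\'inez, and Spieksma~\cite{BLS24} proved that maximizing the minimum distance of three minimum $s$-$t$ cuts, viewed as edge sets, is NP-hard.
Their proof passes through a problem in which two of the cuts are fixed, and so it also uses solutions as references.
We are not aware of an earlier classification of constraint languages for the minimum distance of three or more solutions, even on the Boolean domain.

\section{Preliminaries}\label{sec:preli}
We write $[n] = \{1, \dots, n\}$, and $\ind{P}$ is $1$ if $P$ holds and $0$ otherwise.
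For a weight function $w$ and a set $A$, we write $w(A) = \sum_{x \in A} w(x)$.

\paragraph{Constraint languages.}
Let $D$ be a domain of size $q \ge 2$.
A \emph{language} $\Gamma$ is a finite set of relations on $D$.
A \emph{$\Gamma$-formula} over $X$ is a conjunction of \emph{atoms} $R(x_1, \dots, x_r)$ with $R \in \Gamma$ and $x_1, \dots, x_r \in X$.
Variables may be repeated in an atom, and a variable that occurs in no atom is \emph{unconstrained}.
A \emph{solution} is a map $X \to D$ that satisfies all atoms.

A \emph{pp-definition} over $\Gamma$ is a formula built from atoms over $\Gamma$, equalities, conjunctions, and existential quantifiers.
The set of relations having such a definition is denoted by $\langle\Gamma\rangle$.
A pp-definition is \emph{equality-free} if all its atoms are over $\Gamma$.
We say that $\Gamma$ \emph{expresses equality} if the equality relation on $D$ has an equality-free pp-definition.
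This holds, in particular, if $\Gamma$ contains that relation.

\paragraph{Polymorphisms.}
An operation $f\colon D^3 \to D$ is a \emph{polymorphism} of $\Gamma$ if every relation of $\Gamma$ is closed under applying $f$ coordinatewise.
It is called
\begin{itemize}\setlength{\itemsep}{0pt}
  \item \emph{majority} if $f(a,a,b) = f(a,b,a) = f(b,a,a) = a$ for all $a, b$;
  \item \emph{Mal'tsev} if $f(a,b,b) = f(b,b,a) = a$ for all $a, b$;
  \item \emph{conservative} if $f(a,b,c) \in \{a,b,c\}$ for all $a, b, c$.
\end{itemize}

\paragraph{Basic reductions.}
Our problems clearly belong to NP\@.
The following lemma transfers hardness between them.

\begin{lemma}\label{lem:pp}
Let $\Gamma' \subseteq \langle\Gamma\rangle$ be finite.
Then $\WDS(\Gamma')$, even with zero weights allowed, reduces in polynomial time to $\WDS(\Gamma)$.
If $\Gamma$ expresses equality, then the latter reduces in polynomial time to $\DS(\Gamma)$.
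\end{lemma}
\begin{proof}
Replace each atom by its pp-definition, turning the quantified variables into new variables of weight $0$.
Remove equalities by merging variables and adding their weights.
Let $T$ exceed the number of variables of weight $0$.
Multiply all weights and $d$ by $T$, and then replace each weight $0$ by $1$.
This last step adds less than $T$ to each distance, so the answer is unchanged.

For the second claim, add for each variable $x$ a new variable $x'$ and an equality-free definition of $x = x'$ with new quantified variables.
Let $T$ exceed the total number of variables.
Replace $x'$ by $Tw(x)$ copies, repeating the atoms that contain $x'$ for each copy.
Every original solution extends to the new formula, and in every new solution all copies of $x'$ equal $x$.
The other variables contribute less than $T$ to each distance, so the bound $Td$ gives an equivalent unweighted instance.
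\end{proof}

\section{Hardness for prescribed distances}\label{sec:prescribed}
We begin with an intermediate problem, $\PD(\Gamma)$.
Its input is a $\Gamma$-formula, positive integer weights $w$, and nonnegative integers $d_{ij}$ for $1 \le i < j \le h$, with all numbers in unary.
The task is to decide if there are solutions $\alpha_1, \dots, \alpha_h$, not necessarily distinct, with $\dist_w(\alpha_i, \alpha_j) \ge d_{ij}$ for all $i < j$.

\begin{theorem}\label{thm:prescribed}
If $\Gamma$ is not non-crossing decomposable, then $\PD(\Gamma')$ is NP-hard for some finite $\Gamma' \subseteq \langle\Gamma\rangle$ and some $h$ with $2 \le h \le q^{q^3} + 1$.
\end{theorem}

Let $r = q^3$ and let $\tau_1, \dots, \tau_r$ be the triples in $D^3$.
We define
\[
  S = \{(f(\tau_1), \dots, f(\tau_r)) : f \text{ is a ternary polymorphism of } \Gamma\}.
\]
This relation is in $\langle\Gamma\rangle$, because being a polymorphism is a conjunction of atoms on the values $f(\tau_i)$, one for each $R \in \Gamma$ and each three tuples of $R$.
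Let $A_i$ be the projection of $S$ to coordinate $i$.
We take $\Gamma' = \{S, A_1, \dots, A_r\}$ and $h = |S| + 1$.

The source of our reduction uses a copy of $S$ whose coordinates have disjoint ranges.
On the domain $\{(i, a) : i \in [r],\ a \in A_i\}$, let
\[
  \hat S = \{((1, s_1), \dots, (r, s_r)) : s \in S\}.
\]

\begin{lemma}\label{lem:tagged}
$\prb{CCSP}(\{\hat S\})$ is NP-complete.
\end{lemma}
\begin{proof}
Let $F$ be a ternary polymorphism of $\{\hat S\}$.
The three projections $D^3 \to D$ are polymorphisms of $\Gamma$ and thus give three tuples of $\hat S$.
Applying $F$ to them yields a tuple of $\hat S$.
Hence $\Gamma$ has a polymorphism $f$ such that
\[
  (i, f(a,b,c)) = F((i,a), (i,b), (i,c)) \qquad \text{whenever } \tau_i = (a,b,c).
\]
If $F$ is majority, then so is $f$, and if $F$ is conservative Mal'tsev, then so is $f$.
Therefore $\{\hat S\}$ is not non-crossing decomposable, and \Cref{thm:BM} applies.
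\end{proof}

Consider an instance of $\prb{CCSP}(\{\hat S\})$ with variable set $X$ and numbers $\pi(i, a)$, whose sum is $|X|$.
Let $n_i = \sum_{a \in A_i} \pi(i, a)$, and let $X_i$ be the set of variables that occur in position $i$ of some atom.
If two of these sets intersect or $|X_i| > n_i$ for some $i$, then the answer is no.
Otherwise, we distribute the unconstrained variables among the sets so that $|X_i| = n_i$ for all $i$.
Let $\varphi$ be obtained by replacing $\hat S$ with $S$ in every atom and adding $A_i(x)$ for each $i$ and $x \in X_i$.
We call a solution of $\varphi$ \emph{exact} if, for all $i$ and $a \in A_i$, it assigns $a$ to exactly $\pi(i,a)$ variables of $X_i$.
Since unconstrained variables are interchangeable, the given instance is a yes-instance if and only if $\varphi$ has an exact solution.

Let $T = |X| + 1$, and let $w(x) = T^i$ for $x \in X_i$.
These weights are polynomially bounded, as $r$ is a constant.
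We index the $h$ solutions by $S \cup \{*\}$.
For distinct $s, t \in S$, we set
\[
  c_i(\{s, t\}) = n_i \cdot \ind{s_i \ne t_i}, \qquad c_i(\{s, *\}) = n_i - \pi(i, s_i),
\]
and we give each pair $e$ of indices the lower bound $d_e = \sum_{i} T^i c_i(e)$.

\begin{lemma}\label{lem:reference}
The formula $\varphi$ has an exact solution if and only if it has solutions $\alpha_s$, for $s \in S \cup \{*\}$, that meet all the bounds $d_e$.
\end{lemma}
\begin{proof}
For the forward direction, let $\alpha_*$ be an exact solution, and let $\alpha_s(x) = s_i$ for $s \in S$ and $x \in X_i$.
These are solutions, and the two solutions of a pair $e$ differ on exactly $c_i(e)$ variables of $X_i$.

For the converse, let $c'_i(e)$ be the number of variables of $X_i$ on which the two solutions of $e$ differ.
We show that $c'_i = c_i$ for $i = r, r-1, \dots, 1$, and we construct an exact solution $\beta$ along the way.
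Assume that $c'_j = c_j$ for all $j > i$.
The total weight of $X_1 \cup \dots \cup X_{i-1}$ is less than $T^i$, so the bounds imply $c'_i(e) \ge c_i(e)$ for all $e$.

In particular, $\alpha_s$ and $\alpha_t$ differ on all of $X_i$ whenever $s_i \ne t_i$.
Fix $x \in X_i$.
The sets $\{\alpha_s(x) : s \in S,\ s_i = a\}$, for $a \in A_i$, are $|A_i|$ nonempty and pairwise disjoint subsets of $A_i$.
They must be singletons, so there is a permutation $\sigma_x$ of $A_i$ such that
\begin{equation}\label{eq:reference}
  \alpha_s(x) = \sigma_x(s_i) \qquad \text{for all } s \in S.
\end{equation}
This gives $c'_i(\{s,t\}) = c_i(\{s,t\})$.
Define $\beta(x) = \sigma_x^{-1}(\alpha_*(x))$.
By \eqref{eq:reference}, the solutions $\alpha_*$ and $\alpha_s$ agree on $x$ if and only if $\beta(x) = s_i$.
The inequalities for the pairs $\{s, *\}$ thus say that $\beta$ takes each value $a \in A_i$ at most $\pi(i, a)$ times on $X_i$.
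As these numbers sum to $|X_i|$, all the inequalities are tight.
This completes the induction and shows that $\beta$ has the required cardinalities.

It remains to check an atom $S(x_1, \dots, x_r)$ of $\varphi$.
The map $\sigma = \sigma_{x_1} \times \dots \times \sigma_{x_r}$ is a permutation of $A_1 \times \dots \times A_r$.
Since each $\alpha_s$ satisfies the atom, \eqref{eq:reference} gives $\sigma(S) \subseteq S$, and hence $\sigma(S) = S$ by finiteness.
Therefore
\[
  (\beta(x_1), \dots, \beta(x_r)) = \sigma^{-1}(\alpha_*(x_1), \dots, \alpha_*(x_r)) \in S. \qedhere
\]
\end{proof}

\Cref{thm:prescribed} follows from \Cref{lem:tagged,lem:reference}.

\section{Hardness for domains with at least three values}\label{sec:uniform}
In this section, we assume $q \ge 3$ and show that one common bound can simulate prescribed distances.

\begin{theorem}\label{thm:uniform}
Let $q \ge 3$, $h \ge 2$, and $k \ge 2hq$.
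For every language $\Gamma$ over $D$, the problem $\PD(\Gamma)$ reduces to $\WDS(\Gamma)$.
The running time of the reduction is a computable function of $k$ times a fixed polynomial in the input size.
\end{theorem}

Let $K = k + 1$ if $q$ divides $k + 1$, and let $K = k$ otherwise.
Then $K = qm + \rho$ with $m \ge 2h \ge 4$ and $0 \le \rho \le q - 2$.
A coloring of a set with the colors in $D$ is \emph{balanced} if the sizes of its $q$ color classes differ by at most one.
By convexity, these are exactly the colorings with the fewest monochromatic pairs; this is the fact behind the Plotkin bound~\cite{Plotkin60}.

Let $\cB$ be the set of balanced colorings of $[K]$.
For distinct $i, j$, let $e_{ij}(\chi) = \ind{\chi(i) = \chi(j)}$.
The average $p$ of $e_{ij}$ over $\cB$ is independent of $i, j$ and equals the fraction of monochromatic pairs in any balanced coloring.
Comparing with a uniformly random coloring gives $0 < p < 1/q$.

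We first show that the functions $e_{ij}$ are the only Boolean functions of their kind.
This is a statement in the spirit of the junta theorems for low-degree functions on the slice~\cite{FI19}, and we prove it directly.
We use the following immediate fact twice.

\begin{observation}\label{obs:flat}
Let $b_1 \ge \dots \ge b_n$, where $n \ge 4$, be real numbers with integer differences.
If $(b_1 - b_n) + (b_2 - b_{n-1}) \le 1$, then all of them are equal, except possibly for one that differs from the others by $1$.
\end{observation}

\begin{lemma}\label{lem:boolean-function}
Let $g = c + \sum_{i<j} a_{ij} e_{ij}$ with real coefficients.
If $g$ takes only the values $0$ and $1$ on $\cB$ and has average $p$, then $g = e_{ij}$ on $\cB$ for some $i \ne j$.
\end{lemma}
\begin{proof}
Put $a_{ji} = a_{ij}$.
Let $\lambda_i(\chi)$ be $1$ if the class of $i$ has size $m + 1$ and $0$ otherwise, so that $\sum_{j \ne i} e_{ij} = m - 1 + \lambda_i$.
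For $i \ne i'$, let $\chi^{ii'}$ be obtained from $\chi$ by swapping the colors of $i$ and $i'$, and let $\partial_{ii'}(\chi) = g(\chi) - g(\chi^{ii'})$.
This function has values in $\{0, \pm 1\}$, and
\[
  \partial_{ii'} = \sum_{j \ne i, i'} b_j (e_{ij} - e_{i'j}), \qquad \text{where } b_j = a_{ij} - a_{i'j}.
\]

We first determine the possible forms of $\partial_{ii'}$.
As $q \ge 3$, a balanced coloring has two classes of the same size, say $\ell + 1 \ge m$.
Any two disjoint $\ell$-subsets $A, B$ of $[K] \setminus \{i, i'\}$ give classes $A \cup \{i\}$ and $B \cup \{i'\}$ of some balanced coloring.
Hence $b(A) - b(B) \in \{0, \pm 1\}$.
Replacing one element of $A$ by an element outside these two classes shows that all differences $b_j - b_{j'}$ are integers.
Taking for $A$ the $\ell$ largest entries and for $B$ the $\ell$ smallest shows that \Cref{obs:flat} applies.
Thus
\[
  \partial_{ii'} = \gamma(\lambda_i - \lambda_{i'}) + \varepsilon(e_{ij} - e_{i'j})
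\]
for some real $\gamma$, some $j \ne i, i'$, and some $\varepsilon \in \{0, \pm 1\}$, where $\varepsilon = 0$ means that $b$ is constant.
If $\rho = 0$, then the first term vanishes.
If $\rho > 0$, then the two differences in parentheses attain all four combinations of the values $\pm 1$, so $|\gamma| + |\varepsilon| \in \{0, 1\}$.
In both cases, $\partial_{ii'}$ is one of
\begin{equation}\label{eq:forms}
  0, \qquad \pm(\lambda_i - \lambda_{i'}), \qquad \pm(e_{ij} - e_{i'j}),
\end{equation}
and it has the last form if $\varepsilon \ne 0$.

\emph{Case 1: $\varepsilon = 0$ for all pairs $i, i'$.}
Then $a_{ij} - a_{i'j}$ never depends on $j$.
Hence $u_i = (a_{ij} + a_{il} - a_{jl})/2$ does not depend on the choice of distinct $j, l \ne i$, and $a_{ij} = u_i + u_j$.
It follows that $g = c' + \sum_i u_i \lambda_i$ for a constant $c'$.
Since $0 < p < 1$, the function $g$ is not constant, so $\rho \ge 1$.
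The set $\{i : \lambda_i(\chi) = 1\}$ ranges over all subsets of $[K]$ of size $\rho(m+1)$, and both this set and its complement have at least two elements.
Exchanging one element shows that the $u_i$ have integer differences.
Exchanging the two largest for the two smallest shows that \Cref{obs:flat} applies.
Thus $g = \lambda_i$ or $g = 1 - \lambda_i$ for some $i$.
These functions have averages $\rho(m+1)/K$ and $(q - \rho)m/K$.
As $1 \le \rho \le q - 2$, both are at least $(m+1)/K > 1/q > p$, a contradiction.

\emph{Case 2: $\varepsilon \ne 0$ for some pair.}
Exchanging $i$ and $i'$ if necessary, we have $\partial_{ii'} = e_{ij} - e_{i'j}$.
Hence
\begin{equation}\label{eq:one}
  g(\chi) = 1 \qquad \text{whenever } \chi(i) = \chi(j) \ne \chi(i').
\end{equation}
If also $g(\chi) = 1$ whenever $\chi(i) = \chi(j) = \chi(i')$, then $g \ge e_{ij}$, and the equality of the averages gives $g = e_{ij}$.
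Suppose instead that $g(\chi_0) = 0$ for some $\chi_0 \in \cB$ with $\chi_0(i) = \chi_0(j) = \chi_0(i')$.

Let $l$ be any of the at least $K - m - 1$ elements with $\chi_0(l) \ne \chi_0(i)$.
Consider the colorings in $\cB$ with $\chi(i) = \chi(j) = \chi(i') \ne \chi(l)$.
By \eqref{eq:one}, the function $\partial_{i'l}$ is nonpositive on them, and $\partial_{i'l}(\chi_0) = -1$.
On these colorings, $\lambda_{i'} - \lambda_l$ either vanishes or takes both signs, and $e_{i't} - e_{lt}$ takes both signs for every $t \notin \{i, j, i', l\}$, since $m \ge 4$.
By \eqref{eq:forms}, we must have $\partial_{i'l} = e_{lt} - e_{i't}$ for some $t \in \{i, j\}$.
Thus $g(\chi) = 1$ whenever $\chi(l) = \chi(t) \ne \chi(i')$.

The same $t$ occurs for a set $L$ of at least $(K - m - 1)/2 \ge (K-2)/3$ elements $l$.
Choose $\chi \in \cB$ uniformly at random.
With probability $1 - p > 2/3$, we have $\chi(t) \ne \chi(i')$.
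Given this event and the size of the class of $t$, the other members of that class form a uniformly random subset of $[K] \setminus \{t, i'\}$ of a fixed size, which is at least two.
This subset meets $L$ with probability at least $1 - (2/3)^2 = 5/9$.
The average of $g$ is therefore at least $10/27 > 1/3 > p$, a contradiction.
\end{proof}

We now build a code with one position for each $\chi \in \cB$, whose $i$th word has the symbol $\chi(i)$ in position $\chi$.
With generic weights, every code of $k$ words that is as good arises from this one by selecting words and renaming symbols.

\begin{lemma}\label{lem:rigid}
There are positive integers $(W_\chi)_{\chi \in \cB}$ and $\Delta$, computable from $k$ and $q$, with the following properties.
\begin{itemize}\setlength{\itemsep}{0pt}
  \item[(1)] $\sum_{\chi} W_\chi \ind{\chi(i) \ne \chi(j)} = \Delta$ for all distinct $i, j \in [K]$.
  \item[(2)] Suppose that maps $\psi_\chi\colon [k] \to D$, for $\chi \in \cB$, satisfy $\sum_{\chi} W_\chi \ind{\psi_\chi(a) \ne \psi_\chi(b)} \ge \Delta$ for all distinct $a, b \in [k]$.
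  Then there is an injection $\iota\colon [k] \to [K]$ such that, for all $\chi$, $a$, and $b$, we have $\psi_\chi(a) = \psi_\chi(b)$ if and only if $\chi(\iota(a)) = \chi(\iota(b))$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U \subseteq \mathbb{Q}^{\cB}$ be the span of the functions $e_{ij} - p$.
Its orthogonal complement $U^\perp$ contains the all-one vector, so the positive vectors form a nonempty open subset of $U^\perp$.
For each $g\colon \cB \to \{0,1\}$ with $g - p \notin U$, the vectors of $U^\perp$ orthogonal to $g - p$ form a proper subspace.
We choose a positive integer vector $W \in U^\perp$ outside these finitely many subspaces; one can be found by enumeration.
Then (1) holds with $\Delta = (1 - p)\sum_\chi W_\chi$.

To prove (2), let $g_{ab}(\chi) = \ind{\psi_\chi(a) = \psi_\chi(b)}$.
The hypothesis says that $\langle W, g_{ab} - p\rangle \le 0$.
The least fraction of monochromatic pairs in a coloring of $[k]$ is $p$.
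This holds also for $K = k + 1$, since deleting the element $K$ is then a bijection from $\cB$ to the balanced colorings of $[k]$.
Hence $\sum_{a < b} (g_{ab}(\chi) - p) \ge 0$ for every $\chi$.
Summing with weights $W_\chi$, we see that all these inequalities are tight.
That is, every $\psi_\chi$ is balanced, and $\langle W, g_{ab} - p\rangle = 0$ for all $a \ne b$.

If $K = k + 1$, we extend each $\psi_\chi$ to a balanced coloring of $[K]$.
All its classes have size $m$, so $\sum_{b \in [K] \setminus \{a\}} (g_{ab} - p) = 0$ for every $a$.
This gives $\langle W, g_{aK} - p\rangle = 0$ for $a \in [k]$ as well.

By the choice of $W$, we now have $g_{ab} - p \in U$ for all distinct $a, b \in [K]$.
In particular, $g_{ab}$ has average $p$.
By \Cref{lem:boolean-function}, there is a pair $P_{ab} = \{i, j\}$ such that $g_{ab} = e_{ij}$.

Let $a, b, c$ be distinct.
In every $\chi \in \cB$, if two of $P_{ab}, P_{ac}, P_{bc}$ are monochromatic, then so is the third.
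Hence the third pair lies within a connected component of the graph formed by the other two.
Indeed, otherwise $m \ge 4$ and $q \ge 3$ would allow a balanced coloring that is constant on each component and separates the third pair.
Thus the three pairs are either all equal or form a triangle.

Suppose that they are all equal to $P$.
If $P_{aa'} \ne P$ for some $a'$, then both $P_{ba'}$ and $P_{ca'}$ complete $P$ and $P_{aa'}$ to a triangle.
This gives $P_{ba'} = P_{ca'} \ne P_{bc}$, which is impossible.
So $P_{aa'} = P$ for all $a' \ne a$.
But then $\psi_\chi$ is constant whenever $P$ is monochromatic in $\chi$, although $\psi_\chi$ is balanced.

Therefore every triple yields a triangle.
The $K - 1 \ge 4$ pairs $P_{1b}$ are distinct and pairwise intersecting, so they have a common element $\iota(1)$.
Writing $P_{1b} = \{\iota(1), \iota(b)\}$ defines an injection $\iota$, and the triangles give $P_{bc} = \{\iota(b), \iota(c)\}$.
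\end{proof}

\begin{proof}[Proof of \Cref{thm:uniform}]
Let $\varphi$, $w$, and $(d_{ij})$ be an instance over variable set $X$.
We place two copies of the bounds on $Z = [2h]$: we set $d_{h+i,h+j} = d_{ij}$ for $i < j \le h$, and $d_{ij} = 0$ for $i \le h < j$.
Let $R$ be the sum of all bounds on $Z$.

For each $A \subseteq Z$ of size one or two, fix $\chi_A \in \cB$ that uses one color on $A$ and a second color on $Z \setminus A$.
This is possible as $m \ge 2h$.
Let $\cB_0$ be the set of colorings in $\cB$ that are constant on $Z$.
With $\mathbf{1}_\chi$ denoting a unit vector of $\mathbb{Z}^{\cB}$, define
\[
  y = 2R \sum_{\chi \in \cB_0} \mathbf{1}_\chi - \sum_{1 \le i < j \le 2h} d_{ij}\bigl(\mathbf{1}_{\chi_{\{i\}}} + \mathbf{1}_{\chi_{\{j\}}} - \mathbf{1}_{\chi_{\{i,j\}}}\bigr),
  \qquad
  u_{ab} = \sum_{\chi \in \cB} y_\chi \ind{\chi(a) \ne \chi(b)}.
\]
Counted with signs, the three colorings in parentheses separate the pair $\{i, j\}$ twice, every other pair within $Z$ zero times, and every remaining pair at most twice.
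The colorings in $\cB_0$ separate no pair within $Z$, and every remaining pair is separated by at least one of them.
Hence
\begin{equation}\label{eq:offset}
  u_{ab} = -2d_{ab} \quad \text{if } a, b \in Z, \qquad u_{ab} \ge 0 \quad \text{otherwise}.
\end{equation}

Let $N = 1 + \sum_\chi |y_\chi| + 2w(X)$.
We double the weights on $X$ and add, for each $\chi \in \cB$, an unconstrained variable $z_\chi$ of weight $NW_\chi + y_\chi > 0$.
The common bound is $d = N\Delta$.
The construction takes the claimed time.

For the forward direction, let $\alpha_1, \dots, \alpha_h$ meet the prescribed bounds.
Put $\alpha_{h+i} = \alpha_i$ for $i \le h$ and $\alpha_i = \alpha_1$ for $2h < i \le k$, and extend $\alpha_i$ by assigning $\chi(i)$ to $z_\chi$.
The $i$th and $j$th extensions have distance $N\Delta + u_{ij} + 2\dist_w(\alpha_i, \alpha_j)$, which is at least $d$ by \eqref{eq:offset}.

For the converse, let $\beta_1, \dots, \beta_k$ be solutions at pairwise distance at least $d$, and let $\psi_\chi(a) = \beta_a(z_\chi)$.
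The distance between $\beta_a$ and $\beta_b$ differs from $N\sum_\chi W_\chi \ind{\psi_\chi(a) \ne \psi_\chi(b)}$ by less than $N$.
By integrality, the hypothesis of \Cref{lem:rigid}(2) holds, and we obtain an injection $\iota$.
The distance between $\beta_a$ and $\beta_b$ is then exactly
\[
  N\Delta + u_{\iota(a)\iota(b)} + 2\dist_w(\beta_a|_X, \beta_b|_X).
\]
The image of $\iota$ misses at most one element of $[K]$, so it contains one of the two halves of $Z$.
By \eqref{eq:offset}, the $h$ solutions mapped to that half, restricted to $X$, meet the prescribed bounds.
\end{proof}

\Cref{thm:prescribed,thm:uniform} and \Cref{lem:pp} prove the hardness part of \Cref{thm:main} for $q \ge 3$, with $k_0(q) = 2q(q^{q^3} + 1)$.
The reduction also shows that the exponent of our algorithm must depend on $k$, unless $\mathrm{FPT} = \mathrm{W}[1]$.

\begin{corollary}\label{cor:W1}
For $q \ge 3$, \WDS{} is \emph{W[1]}-hard parameterized by $k$, even when all variables are unconstrained.
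\end{corollary}
\begin{proof}
\prb{Unary Bin Packing} is W[1]-hard parameterized by the number $b$ of bins~\cite{JKMS13}.
By adding bins together with items that fill them, we may assume that $b \ge 3$ is odd.
Let $C$ be the capacity and let $M > C$ be the total size of the items.
We take one variable for each item, weighted by its size.
We ask for $b$ solutions arranged in a cycle and $q - 2$ extra solutions.
The prescribed bound is $M$ for pairs involving an extra solution, $M - C$ for neighbors on the cycle, and $0$ otherwise.

On each variable, the extra solutions leave two values for the cycle.
As $b$ is odd, some two neighbors agree, and any one pair of neighbors can be made the only such pair.
Viewing these $b$ pairs as bins, we see that the bounds can be met if and only if the items can be packed.
Now apply \Cref{thm:uniform} with $h = b + q - 2$ and $k = 2hq$.
\end{proof}

\section{Hardness for Boolean formulas}\label{sec:boolean}
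We next prove the hardness part of \Cref{thm:boolean}, which also gives $k_0(2) = 3$ in \Cref{thm:main}.
Let $\Gamma$ be a Boolean language that is not width-$2$ affine, and let $k \ge 3$.
By Post's lattice (see \cite{BRSV05}), $\langle\Gamma\rangle$ contains one of the relations
\[
  x \to y, \qquad x \oplus y \oplus z \oplus z' = 0, \qquad \neg x \lor \neg y, \qquad x \lor y.
\]
None of them has two coordinates that are always equal, so the pp-definition can be chosen equality-free~\cite[Lemma 2.7]{BM10}.
In the first two cases, $\Gamma$ expresses equality, through $(x \to y) \land (y \to x)$ or $x \oplus y \oplus y \oplus y = 0$.
By \Cref{lem:pp}, it then suffices to treat the weighted problem for the single relation, with zero weights allowed.
The following three lemmas therefore cover all cases.

\begin{lemma}\label{lem:imp}
\WDS{} is NP-hard for conjunctions of implications, for every $k \ge 3$.
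\end{lemma}
\begin{proof}
We start with $k = 3$.
By \Cref{thm:BM}, it is NP-hard to decide if a conjunction of implications over a set $X$ of $n$ variables has a solution with exactly $t$ ones, where we may assume $t < n$.
Give each variable weight $1$, and add a variable $o$ of weight $n + 1$ with $x \to o$ for all $x \in X$.
We prescribe
\[
  d_{12} = 2n + 1, \qquad d_{13} = n + 1 + t, \qquad d_{23} = n - t.
\]
These bounds are met by the all-$0$ assignment, the all-$1$ assignment, and a solution with $t$ ones extended by $o = 1$.
Conversely, let $\alpha_1, \alpha_2, \alpha_3$ meet them.
Then $\alpha_1$ and $\alpha_2$ are complementary solutions, so they are constant along every implication, and hence constant.
The distances from $\alpha_3$ to them sum to $2n + 1$ and thus equal $d_{13}$ and $d_{23}$.
If $\alpha_2$ were all-$0$, then the ones of $\alpha_3$ would have weight $n - t \in [n]$, which is impossible because any one forces $o = 1$.
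Hence $\alpha_1$ is all-$0$, and $\alpha_3$ has exactly $t$ ones in $X$.

To obtain a common bound, let $N = 2n + 2$ and $R = d_{12} + d_{13} + d_{23}$.
Add three unconstrained variables $z_{ij}$ of weights $N + d_{ij}$, and set $d = 2N + R$.
Two solutions that agree on two of these variables have distance at most $N + R + 2n + 1 < d$.
On the other hand, on each variable some two of any three solutions agree.
Thus, among three solutions at pairwise distance at least $d$, each pair agrees on exactly one new variable, and different pairs do so on different variables.
After renumbering the solutions, $\alpha_i$ and $\alpha_j$ agree on $z_{ij}$.
This pattern can always be realized, and it contributes exactly $d - d_{ij}$ to their distance.
The common bound is therefore equivalent to the prescribed ones.

To pass from $k$ to $k + 1$, add a variable $o'$ of weight $d$ with $o' \to x$ for every other variable $x$.
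The new solutions are the old ones extended by $o' = 0$, together with the all-$1$ assignment, which is at distance at least $d$ from all of them.
\end{proof}

\begin{lemma}\label{lem:even}
With zero weights allowed, \WDS{} is NP-hard for the relation $x \oplus y \oplus z \oplus z' = 0$, for every $k \ge 3$.
\end{lemma}
\begin{proof}
For $k \in \{3, 4\}$, we reduce from \prb{Max Cut}.
Given a graph and a positive integer $d$, take a variable $x_v$ of weight $0$ for each vertex, a variable $y_e$ of weight $1$ for each edge, and a variable $z$ of weight $d$.
For each edge $e = \{u, v\}$, require $x_u \oplus x_v \oplus y_e \oplus z = 0$.
Among $k$ solutions, two agree on $z$, and the edges on which these two differ form a cut.
Conversely, a cut of size at least $d$ gives a solution with $z = 0$ at distance at least $d$ from the all-$0$ solution.
These two and their complements are four solutions at pairwise distance at least $d$.

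For $k \ge 5$, we use induction.
Adding an unconstrained variable of weight $d$ turns an instance asking for $\lceil k/2 \rceil \ge 3$ solutions into an equivalent one asking for $k$.
Indeed, some $\lceil k/2 \rceil$ of any $k$ solutions agree on the new variable, and each old solution can be used with both of its values.
\end{proof}

\begin{lemma}\label{lem:nand}
If $\neg x \lor \neg y$ or $x \lor y$ has an equality-free pp-definition over $\Gamma$, then $\DS(\Gamma)$ is NP-hard for every $k \ge 2$.
\end{lemma}
\begin{proof}
By symmetry, we consider $\neg x \lor \neg y$.
For fixed $k$, given a graph $G$ and an integer $t$, it is NP-hard to distinguish independence number at least $kt$ from independence number less than $t$~\cite{Zuckerman07}.
For each edge $\{u, v\}$, write the definition of $\neg x_u \lor \neg x_v$ with new auxiliary variables.
Let $T$ exceed the total number of auxiliary variables.
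Replace each $x_v$ by $T$ copies, repeat each atom for all choices of one copy of each of its vertex variables, and set $d = 2tT$.

An independent set of size $kt$ splits into $k$ disjoint independent sets of size $t$, which give $k$ solutions at pairwise distance at least $d$.
Conversely, in any solution, the vertices having a true copy form an independent set.
If the independence number is less than $t$, then any two solutions have distance less than $2(t-1)T + T < d$.
\end{proof}

\section{Polynomial-time algorithm for non-crossing decomposable languages}\label{sec:algo}
The following theorem completes the proofs of \Cref{thm:main,thm:boolean}.
It also allows one to optimize any other efficiently computable function of the pairwise distances.

\begin{theorem}\label{thm:algo}
Let $\Gamma$ be non-crossing decomposable.
Given a weighted $\Gamma$-formula of size $n$ over $X$, the set of all vectors $(\dist_w(\alpha_i, \alpha_j))_{i<j}$ attained by $k$ solutions can be computed, with a witness for each vector, in time $(w(X) + 1)^{O(k^2)} n^{O(1)}$.
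\end{theorem}

For a nonempty set $\Sigma \subseteq D^V$ and $x, y \in V$, let $\Sigma_x$ and $\Sigma_{xy}$ denote its unary and binary projections.
We call $\Sigma$ \emph{laminar} if it satisfies the following conditions.
\begin{itemize}\setlength{\itemsep}{0pt}
  \item[(i)] Every $\alpha \in D^V$ with $(\alpha(x), \alpha(y)) \in \Sigma_{xy}$ for all $x, y \in V$ belongs to $\Sigma$.
  \item[(ii)] For $x \ne y$, the relation $\Sigma_{xy}$ is a union of \emph{boxes} $B_j \times C_j$, where the sets $B_j$ partition $\Sigma_x$ and the sets $C_j$ partition $\Sigma_y$. We call the sets $B_j$ the \emph{$(x,y)$-blocks}.
  \item[(iii)] For $y, z \ne x$, any $(x,y)$-block and any $(x,z)$-block are disjoint or nested.
\end{itemize}
Bulatov and Marx~\cite[Lemma 3.1]{BM10} showed that, for non-crossing decomposable $\Gamma$, every relation in $\langle\Gamma\rangle$ satisfies (i), every binary one has the form in (ii), and the classes of any two equivalence relations in $\langle\Gamma\rangle$ on the same set are pairwise disjoint or nested.
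The $(x,y)$-blocks are the classes of $\Sigma_{xy} \circ \Sigma_{yx}$.
Hence the solution set of a satisfiable $\Gamma$-formula is laminar.
The next lemma is their decomposition, in the form that we need.

\begin{lemma}\label{lem:split}
Let $\Sigma \subseteq D^V$ be laminar with $|V| \ge 2$.
Then there are laminar sets $\Sigma^1$ and $\Sigma^2$ such that
\begin{itemize}\setlength{\itemsep}{0pt}
  \item[(a)] $\Sigma = \Sigma^1 \times \Sigma^2$ with respect to a partition of $V$ into two nonempty sets, or
  \item[(b)] $\Sigma = \Sigma^1 \cup \Sigma^2$ and $\Sigma^1_x \cap \Sigma^2_x = \emptyset$ for every $x \in V$.
\end{itemize}
Their unary and binary projections can be computed from those of $\Sigma$ in polynomial time.
\end{lemma}
\begin{proof}
Let $G$ be the graph on $V$ in which $x$ and $y$ are adjacent if $\Sigma_{xy} \ne \Sigma_x \times \Sigma_y$, that is, if there are at least two $(x,y)$-blocks.
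If $G$ is disconnected, we split $V$ into one component and the rest.
Condition (i) gives (a), and both factors inherit (i)--(iii).

Suppose that $G$ is connected.
We claim that it is complete.
Otherwise, some $x$ has two nonadjacent neighbors $y$ and $z$.
Let $B \times C$ and $B' \times C'$ be boxes of $\Sigma_{xy}$ and $\Sigma_{xz}$.
Since $\Sigma_{yz} = \Sigma_y \times \Sigma_z$, some $\alpha \in \Sigma$ has $\alpha(y) \in C$ and $\alpha(z) \in C'$, and hence $\alpha(x) \in B \cap B'$.
So every $(x,y)$-block meets every $(x,z)$-block.
As there are at least two of each, this contradicts (iii).

Fix $x$, and let $B$ be inclusion-wise maximal among the $(x,y)$-blocks for all $y \ne x$.
By the claim, $B \ne \Sigma_x$.
By (iii), each of these blocks is contained in $B$ or disjoint from it.
Let $\Sigma^1 = \{\alpha \in \Sigma : \alpha(x) \in B\}$ and $\Sigma^2 = \Sigma \setminus \Sigma^1$.
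If two members of $\Sigma$ agree on some $y \ne x$, then their values at $x$ lie in one $(x,y)$-block, so they belong to the same part.
This proves (b).
The sets $\Sigma^j_y$ can be read from $\Sigma_{xy}$, and $\Sigma^j_{yz}$ consists of the boxes of $\Sigma_{yz}$ that lie in $\Sigma^j_y \times \Sigma^j_z$.
Hence (ii) and (iii) are inherited.
An assignment consistent with the binary projections of $\Sigma^j$ lies in $\Sigma$ by (i), and its value at $x$ places it in $\Sigma^j$.
Thus (i) is inherited as well.
\end{proof}

\begin{proof}[Proof of \Cref{thm:algo}]
A majority operation preserves the singleton unary relations, and satisfiability is decidable in polynomial time for languages with a majority polymorphism~\cite{JCC98}.
We can therefore test satisfiability and compute the unary and binary projections of the solution set.
We then apply \Cref{lem:split} recursively until each piece has one variable.
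Every step partitions the set of pairs $(x, a)$ with $a \in \Sigma_x$ into two nonempty sets, so the recursion has at most $q|X|$ leaves.

For each piece $\Sigma \subseteq D^V$ and each $I \subseteq [k]$, we compute the set $M_I(\Sigma)$ of distance vectors of families $(\alpha_i)_{i \in I}$ of members of $\Sigma$.
At a leaf, we try all of the at most $q^k$ families.
In case (a), we have $M_I(\Sigma) = \{u + v : u \in M_I(\Sigma^1),\ v \in M_I(\Sigma^2)\}$.
In case (b), every member of $\Sigma^1$ is at distance exactly $w(V)$ from every member of $\Sigma^2$.
We thus try each $J \subseteq I$, combine a vector of $M_J(\Sigma^1)$ with a vector of $M_{I \setminus J}(\Sigma^2)$, and fill the remaining entries with $w(V)$.
Each table has at most $(w(X) + 1)^{k^2}$ vectors, and we store one witness with each.
This gives the stated running time.
\end{proof}

Two questions remain open for $q \ge 3$.
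The first is the least possible value of $k_0(q)$.
Our upper bound is large, while $k_0(q) \ge q + 1$ is necessary unless $\mathrm{P} = \mathrm{NP}$: a linear order on $D$ is not non-crossing decomposable, but the $q$ constant assignments satisfy every formula over it and differ everywhere.
The second is whether the hardness in \Cref{thm:main} holds with unit weights for languages that do not express equality, as it does on the Boolean domain.

\end{document}
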